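# The Cost of Model Based Projection in Model Checking Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spacer algorithm checks bounded safety of recursive programs using Model Based Projection (MBP), a lazy form of quantifier elimination. It can diverge, and the known repair freezes the summaries that occur in the projected formula. We ask how long the repaired algorithm runs over Linear Rational Arithmetic. On recursion-free programs of size $O(n)$, it can need a tower of $n$ exponentials of queries. If lemmas are pushed to higher bounds as soon as they are learned, it can need Ackermannian many. We prove these bounds in two settings. The first covers every convex MBP and every choice of models, for a fixed order of paths and ungeneralized lemmas at call-free procedures. The second covers every interpolation procedure that returns clauses, for the original Loos–Weispfenning MBP with a specified tie-breaking rule and unfavourable choices of paths and models. Both growth rates are tight under polynomial size assumptions on projections and lemmas. Finally, removing the summaries from the projected formula gives a doubly exponential bound on the number of steps, for a polynomial MBP and arbitrary interpolants. No elementary improvement to a single exponential is possible when lemmas are clauses.

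## 1 Introduction

This paper concerns the *bounded safety* problem for recursive programs: does an assertion hold in all executions whose call-stack has depth at most $d$? Over Linear Rational Arithmetic (LRA), the problem has elementary complexity. For a program of size $m$, inlining gives a single SMT instance of size $m^{O(d)}$, which can be solved in doubly exponential time.

Komuravelli, Gurfinkel and Chaki [7] avoid inlining. Their procedure BndSafety, the core of RecMC and of the Spacer solver, poses reachability queries to individual procedures. It records the answers as *summary facts* and *reachability facts*. With exact existential quantification, it takes $m^{O(d^2)}$ steps [7, Appendix]. To keep formulas small, they replace quantification by *Model Based Projection* (MBP), which returns one of finitely many pieces of a projection. They argue that this only scales their bounds by the number of pieces.

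Tsukada and Unno [11, 12] found a gap in this argument. The projected formula contains summary facts, so it changes during the run, and the algorithm can diverge. They restored termination by saving the summaries and projecting the saved copy. To our knowledge, the number of steps needed after this repair has not been studied.

In this paper, we determine its worst-case growth. Our main observation is that the number of pieces can be as large as the number of facts learned so far, and that each piece produces another fact. Freezing stops this feedback inside one query, but it resumes at the next query. A projection whose pieces are enumerated thus behaves like a *for*-loop, and nested calls behave like nested loops.

The table gives the worst-case number of steps. The three MBP bounds assume a fixed number of variables per procedure and an MBP whose image has polynomial size, such as the one in [7].

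| Projection | Lemmas | Steps |
|---|---|---|
| exact | arbitrary | $m^{O(d^2)}$ [7] |
| MBP, frozen summaries | polynomial in the query, not pushed | tower of height $\Theta(d)$ |
| MBP, frozen summaries | polynomial in the interpolation problem, pushed | Ackermannian, $\Theta(d)$ up-arrows |
| MBP, no summaries | arbitrary | $m^{2^{O(d)}}$ |

Our contributions are as follows.

(a) We prove tower and Ackermannian lower bounds for every convex MBP and every choice of models, given a fixed path order and ungeneralized lemmas at call-free procedures (Theorem 1).

(b) We prove the same bounds for some run under every clausal interpolation procedure, using the MBP of [7] with a specified tie-breaking rule (Theorem 2).

(c) We prove the matching upper bounds in the table (Theorem 3).

(d) We give a different repair with a doubly exponential bound, and a doubly exponential lower bound for clausal lemmas (Theorem 4).

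## 2 Overview

We illustrate the effect on the program $\mathcal A_n$ in Fig. 1. Let $I$ be the open interval $(0,1)$. The property states that the main procedure $M$ never returns. It holds because $B$ never returns on an argument in $I$.

$$
\begin{aligned}
M &:= \textstyle\bigvee_{j=1}^{3}\ \big(4z=j\land P_n(z)\big)\\
P_i(z) &:= S_i(z)\lor U_i(z)\\
S_i(z) &:= 0<x<1\land B(x)\land C_i(z,x)\\
U_i(z) &:= \textstyle\bigvee_{R}\ \big(0<x\le 1\land x=2y\land C_i(z,x)\land R(y)\big)\\
&\qquad\ \ \lor\big(0<x<1\land x=2y-1\land C_i(z,x)\land R(y)\big)\\
B(y) &:= y\le 0\lor y\ge 1\\
C_i(z,x) &:= z\le 0\lor z\ge 1\lor x\le 0\lor x\ge 1
\end{aligned}
$$

*Fig. 1. The program $\mathcal A_n$. Here $1\le i\le n$, and $R$ ranges over $B$ and, if $i>1$, $P_{i-1}$.*

Suppose that the summary of $B$ rules out a finite set $H\subset I$ of *holes*, and that $P_i$ is queried at a new point $a$.

The algorithm first examines $S_i$. It asks whether $C_i$ can return on $\{a\}\times(I\setminus H)$ and learns that it cannot. The points $x\in I$ that the summary of $C_i$ still allows at $z=a$ are now exactly the holes.

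It then examines $U_i$. The values of $y$ that must be checked form the set
$$N(H)=\{1/2\}\cup\{x/2,\ (x+1)/2 : x\in H\},$$
which has $2|H|+1$ elements. A convex piece of a finite set is a point. Hence each element is handled separately, both as a hole of $B$ and as a query for $P_{i-1}$.

Thus $t$ queries for $P_i$ cause at least $2^t-1$ queries for $P_{i-1}$. The program $\mathcal A_3$ has 14 procedures. Its three queries for $P_3$ cause at least $7$ for $P_2$, $127$ for $P_1$, and $2^{127}-1$ for $B$. With exact projection, the entire run has at most $127$ queries.

If facts about $B$ are pushed to higher bounds, then level $i$ also sees the holes made at deeper levels. Each level then iterates the growth function of the level below it, which is Ackermann's recursion.

## 3 Preliminaries

We follow [7], with LRA as the theory. A procedure $P$ has parameters, local variables and a body $\beta_P$, given as a disjunction of *paths*. A path is a conjunction of linear constraints and calls, with the calls ordered as written. We write $m\ge3$ for the size of the program and property, and $d\ge1$ for the bound on the call-stack.

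Facts are stored for pairs $\langle P,b\rangle$. Let $\sigma^b(P)$ be the conjunction of the summary facts for $P$ with bound at least $b$. Let $\rho^b(P)$ be the disjunction of its reachability facts with bound at most $b$. Both are $\bot$ for $b=-1$. The formulas $[\![\tau]\!]^b_\sigma$ and $[\![\tau]\!]^b_\rho$ result from substituting them for the calls in $\tau$.

A summary fact *excludes* the points that falsify it. It is *clausal* if the excluded set is convex, as it is for any disjunction of linear inequalities.

**Model Based Projection.** For $\lambda=\exists\bar x.\,\lambda_0$, an MBP maps each model $\mu$ of $\lambda_0$ to a quantifier-free formula $\mathit{Proj}_\lambda(\mu)$ that is true in $\mu$ and implies $\lambda$. Its image must be finite. An MBP is *convex* if every output defines a convex set. It is *polynomial* if the total size of its image is at most $|\lambda|^c$, where $c$ depends only on the number of variables.

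The MBP *LRAProj* of [7] is based on [8] and eliminates one variable $x$ at a time. It writes $\lambda_0$ in negation normal form, with $x$ occurring only in literals $x=e$, $\ell<x$ and $x<u$. It then makes the first applicable substitution:

1. $e$, if a literal $x=e$ is true in $\mu$;
2. $\ell+\epsilon$, for a greatest $\ell$ such that the literal $\ell<x$ is true in $\mu$;
3. $-\infty$.

Ties are broken by an ordering on terms. Substituting $\ell+\epsilon$ yields a formula stating that $\lambda_0$ holds for all $x$ slightly above $\ell$.

LRAProj is polynomial, since each elimination has linearly many outcomes of polynomial size. It is often preceded by passing to a conjunctive implicant determined by the truth values of the atoms (see, e.g., [5]). That version is convex. It is also polynomial, because $N$ hyperplanes in dimension $k$ have $O(N^k)$ sign patterns.

**Bounded safety.** BndSafety starts with no facts and the query $\langle M,\neg\varphi_{\mathit{safe}},d\rangle$. It stops when no query is pending. As suggested in [7], it always works on the pending query $\langle P,\varphi,b\rangle$ with the least bound, which we call *active*. So at most one query is pending per bound. A *step* applies one of three rules.

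- **Sum.** If $[\![\beta_P]\!]^{b-1}_\sigma\land\varphi$ is unsatisfiable, add a summary fact $\delta$ for $\langle P,b\rangle$ with $[\![\beta_P]\!]^{b-1}_\sigma\Rightarrow\delta$ and $\delta\Rightarrow\neg\varphi$. Remove the query.
- **Reach.** If $\mu\models[\![\pi]\!]^{b-1}_\rho\land\varphi$ for a path $\pi$, project the local variables out of $[\![\pi]\!]^{b-1}_\rho$ using $\mu$. Add the result as a reachability fact for $\langle P,b\rangle$. Remove all queries for $P$ with bound at least $b$ that are consistent with it.
- **Query.** If Reach does not apply, choose a *division* $\pi_u\land R(\bar a)\land\pi_v$ of a path, and let
$$\chi=[\![\pi_u]\!]^{b-1}_\sigma\land[\![\pi_v]\!]^{b-1}_\rho\land\varphi .$$
The formula $\chi\land[\![R(\bar a)]\!]^{b-1}_\rho$ must be unsatisfiable, and $\chi\land[\![R(\bar a)]\!]^{b-1}_\sigma$ must have a model $\mu$. Let $\lambda$ be $\chi$ with all variables except $\bar a$ existentially quantified. Create the *child* $\langle R,\mathit{Proj}_\lambda(\mu),b-1\rangle$.

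In Query, the arguments $\bar a$ are renamed to the parameters of $R$. If they are not distinct variables, they are first named by fresh ones.

Some rule always applies. If Sum and Reach do not, take a path that is consistent with $\varphi$ under $\sigma$. Replace $\sigma$ by $\rho$ in its calls, from last to first. The replacement that destroys consistency gives a division for Query. While there are no reachability facts, only the last call of a path can be queried.

**Snapshots.** In a *snapshot variant*, the summary facts substituted in $\lambda$ may be those of any moment since the active query was created. The premises and the model still use the current facts. The algorithm of [7] is the snapshot variant that always uses the present moment.

The variant **Frozen** stores $\lambda$ when a query first uses a division, and reuses it until the next Reach step. This is our transfer of the repair in [11, 12] to the rules above.

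**Pushing.** A summary fact $\delta$ for $\langle P,b\rangle$ with $b<d$ can be moved to bound $b+1$ if $[\![\beta_P]\!]^{b}_\sigma\Rightarrow\delta$. RecMC uses this test between calls to BndSafety, and implementations of IC3 also use it right after learning a clause [1, 2]. In a run *with pushing*, every Sum step is followed by all possible moves. In particular, facts for call-free procedures go straight to bound $d$.

**Growth rates.** Let $\exp_h(t)$ be a tower of $h$ twos topped by $t$. We use Knuth's arrows:
$$2\uparrow^1t=2^t,\qquad 2\uparrow^{j+1}0=1,\qquad 2\uparrow^{j+1}(t+1)=2\uparrow^j(2\uparrow^{j+1}t).$$
The function $n\mapsto2\uparrow^n3$ is not primitive recursive.

## 4 Lower Bounds

In both constructions the property is $\bot$, the program is safe and recursion-free, and every procedure has at most two parameters. All proofs are in the Appendix.

**Every choice of models.** We first make the run of Section 2 precise.

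**Theorem 1.** *Run any snapshot variant on $\mathcal A_n$ with bound $2n+1$. Assume that*

1. *the MBP is convex;*
2. *each summary fact for $B$ or $C_i$ is equivalent to the negation of the query it answers; and*
3. *in $P_i$, Query is applied to the path $U_i(z)$ only if it does not apply to $S_i(z)$.*

*Then every run terminates and creates more than $2\uparrow^2(n+1)$ queries. With pushing, it creates at least $2\uparrow^n3$ queries. In contrast, with exact projection every run creates at most $18(2^n-1)+1$ queries, without these assumptions.*

The interpolants for procedures that contain calls are unrestricted. Assumption 2 also holds for IC3-style generalization by dropping literals, provided that queries are irredundant conjunctions of bounds on single variables. Indeed, dropping a bound makes such a query unbounded, and it then meets the body of $B$ or $C_i$.

**Every clausal interpolation.** An interpolation procedure that returns the body of $B$ would finish $\mathcal A_n$ quickly. Our second program, $\mathcal B_n$ in Fig. 2, leaves no room for generalization to a clause.

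$$
\begin{aligned}
M &:= \textstyle\bigvee_{t=1}^{3}\ \big(w=tu\land P_n(u,w)\big)\\
P_i(\bar z) &:= \big(x=0\land K_i(\bar z)\big) &&\text{(stop)}\\
&\ \ \lor\ \textstyle\bigvee_R\ \big(w=u\land K_i(\bar z)\land R(u,w)\big) &&\text{(seed)}\\
&\ \ \lor\ \textstyle\bigvee_{R,j}\ \big(\tfrac{w-ju}{2}<x\ \land\ \tfrac{ju-w}{2}<x'\ \land\ K_i(\bar z)\\
&\qquad\qquad\quad\land B(u,x)\land B(-u,x')\land R(u,w)\big) &&\text{(step)}\\
B(u,w),\ K_i(u,w) &:= (u=0\land w<0)\lor(u=0\land w>0)
\end{aligned}
$$

*Fig. 2. The program $\mathcal B_n$. Here $\bar z=(z_1,z_2)$, $j\in\{0,1\}$, and $i$ and $R$ range as in Fig. 1.*

The call-free procedures return on the vertical axis, except at the origin. A line $w=tu$ passes through this gap, and no larger convex set does. So a clause that blocks such a line blocks nothing else. The projection supplies the new lines: from a fact that excludes slope $t$, it produces queries with slopes $2t$ and $2t+1$.

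**Theorem 2.** *Consider any snapshot variant that uses LRAProj, with ties broken in favour of terms not containing $w$. Let the interpolation procedure return a clausal fact whenever it answers a convex query for a call-free procedure.*

*Then some run on $\mathcal B_n$ with bound $n+1$ creates more than $2\uparrow^2(n+1)$ queries. With pushing, some run creates at least $2\uparrow^n3$ queries. The algorithm of [7] also has an infinite run on $\mathcal B_1$ with bound $2$.*

The tie-breaking condition holds, for example, if terms with a smaller leading variable are preferred and $u$ precedes $w$.

The two theorems are complementary. Theorem 1 restricts generalization and leaves the models free, while Theorem 2 chooses the paths and models and leaves clausal generalization free. Neither applies to a solver that makes good choices of both kinds.

**Iterative deepening.** The same runs occur inside RecMC, which tries the bounds $0,1,2,\dots$ in turn. Append to each path of $M$ a call to $G_{d-1}$, where $G_0:=\top$ and $G_{j+1}:=G_j$. Below bound $d$, this call cannot return. Hence $P_n$ is never queried, its summary stays $\top$, and no safety proof is found. At bound $d$, the chain obtains its reachability facts and the rest of the run is as before.

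## 5 Upper Bounds

The number of summary facts has no useful bound in advance, but the number of reachability facts does. Between two Reach steps, each query of Frozen runs through the images of finitely many fixed formulas. What remains is to control the size of these formulas.

Call an interpolation procedure *polynomial* if its output has size polynomial in that of its input. Call it *local* if its output has size polynomial in that of the query alone. Negating the query and dropping literals are both local.

**Theorem 3.** *Fix a polynomial MBP and a bound on the number of variables per procedure. Then Frozen terminates within*

1. *$2\uparrow^{O(d)}m$ steps for a polynomial interpolation procedure, with or without pushing;*
2. *$\exp_{O(d)}(m)$ steps for a local interpolation procedure, without pushing.*

Theorem 2 applies to LRAProj with negated queries as lemmas, on programs with at most six variables per procedure. So both bounds are tight up to a constant factor in the number of arrows or in the height of the tower.

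## 6 Projection without Summaries

Query uses summaries twice: to choose the model and to form $\lambda$. Only the second use causes the growth above. We therefore define **SumFree** by keeping the premises and the model of Query, and projecting
$$[\![\pi_u]\!]_\top\ \land\ [\![\pi_v]\!]^{b-1}_\rho\ \land\ \varphi\ \land\ \neg[\![R(\bar a)]\!]^{b-1}_\rho$$
in place of $\chi$. Here $[\![\pi_u]\!]_\top$ replaces each call in $\pi_u$ by $\top$.

The chosen model satisfies this formula by the premises of the rule. The last conjunct keeps the child disjoint from behaviours that are already known, which the summaries no longer ensure.

**Theorem 4.** *Fix a polynomial MBP and a bound on the number of variables per procedure. For arbitrary interpolants, with or without pushing, SumFree decides bounded safety in $m^{2^{O(d)}}$ steps.*

*Moreover, there are programs of size $O(n)$, with bound $n+1$, on which every terminating run of any variant above takes at least $2^{2^n-1}$ steps if all its summary facts are clausal.*

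Thus the doubly exponential dependence on $d$ is optimal for clausal lemmas.

## 7 Related Work

The closest work is that of Tsukada and Unno [11, 12]. They observed that a finite image is of no help when the projected formula changes, gave counterexamples to the refutational completeness of Spacer, and introduced saved frames as a remedy. Divergence and its repair are their results. We add quantitative bounds for the repair. We also show that divergence occurs with LRAProj itself, under every clausal interpolation procedure. Their procedures are formulated differently from [7], and our theorems concern the rules of Section 3 rather than their pseudo-code.

Hari Govind et al. [6] study how local generalization keeps Spacer from converging to an invariant, and propose global heuristics. Feldman et al. [3] bound the number of iterations of a propositional variant of PDR. Both address convergence as the bound increases, whereas our runs take place at one bound.

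Ackermannian bounds in verification usually come from well-quasi-orders [4], often for problems that are themselves that hard. Here the problem is elementary: Rümmer, Hojjat and Kuncak [9] place recursion-free Horn clauses in co-NEXPTIME for any constraint language with satisfiability in NP. The additional cost comes entirely from the algorithm.

The lower bound in Theorem 4 uses the familiar oscillation of the iterated tent map, as in [10].

## 8 Conclusion

Freezing summaries makes Model Based Projection terminate, but in the worst case it needs a tower of exponentials of steps, or Ackermannian many when lemmas are pushed. The cause is that learned facts determine how many pieces later projections have. Using summaries only to select models removes this dependence and gives a doubly exponential bound for a polynomial MBP.

These are worst-case results, and we have not measured SumFree in practice. Its queries ignore the summaries of earlier calls, so they may be harder to block. It remains open whether some natural combination of model selection and clausal interpolation gives Frozen an elementary bound.

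## Appendix A. Counting Queries

In both program families, every procedure $Q\neq B$ is queried at a single bound. Let $X(Q)$ be the set excluded by its summary at that bound. Pushing does not change $X(Q)$.

Let $H_i$ be the set of holes visible at the bound where level $i$ calls $B$. Holes are excluded points in $\mathcal A_n$ and slopes of excluded lines in $\mathcal B_n$. The sets $H_i$ only grow, and with pushing they are all equal. Queries for the same $P_i$ are processed one after another.

Call a run *doubling* if it satisfies the following conditions.

- (D1) Each fact for $B$ contributes at most one hole.
- (D2) At least three queries for $P_n$ are answered.
- (D3) Suppose $|H_i|=h$ when a query for $P_i$ is created. When that query is answered, $|H_i|\ge2h+1$. If $i>1$, at least $2h+1$ queries for $P_{i-1}$ have also been answered since the start of the run.

**Lemma 1 (Doubling Runs).** *A doubling run creates more than $2\uparrow^2(n+1)$ queries. With pushing, it creates at least $2\uparrow^n3$.*

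*Proof.* By (D3) and induction on $t$, after $t$ queries for $P_i$ have been answered we have $|H_i|\ge2^t-1$. If $i>1$, at least $2^t-1$ queries for $P_{i-1}$ have been answered as well.

Let $t_i$ be the total number of answered queries for $P_i$, and let $t_0$ be the number for $B$. By (D1) and (D2), $t_n\ge3$ and $t_{i-1}\ge2^{t_i}-1$ for $1\le i\le n$. If $t>T\ge1$, then $2^t-1>2^T$. Hence $t_{n-k}>2\uparrow^2(k+1)$ for $0\le k\le n$.

With pushing, write $H$ for the common set of holes. We claim that
$$|H|\ge(2\uparrow^it)-1$$
once $t$ queries for $P_i$ have been answered. We have shown this for $i=1$, and it is trivial for $t=0$.

Let $i>1$. By induction on $t$, query number $t+1$ for $P_i$ is created with $h\ge(2\uparrow^it)-1$ holes. By (D3), at least $2h+1\ge2\uparrow^it$ queries for $P_{i-1}$ are answered by the time it is. Induction on $i$ then gives
$$|H|\ge\big(2\uparrow^{i-1}(2\uparrow^it)\big)-1=\big(2\uparrow^i(t+1)\big)-1 .$$
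Take $i=n$ and $t=3$, use (D1), and count the initial query. ∎

## Appendix B. Convex Projections (Proof of Theorem 1)

The procedure $P_i$ is queried at bound $2i$, and $S_i$ and $U_i$ at bound $2i-1$. Their callees are queried at bound $2i-2$. Let $Z_i$ be the union of the sets defined by the queries for $P_i$ created so far.

**Lemma 2 (Shape of a Run).** *The following hold throughout a run.*

1. *There are no reachability facts.*
2. *Each query for $P_i$, $S_i$, $U_i$ or $B$ defines a single point of $I$. For $S_i$ and $U_i$, that point is in $Z_i$. Each query for $C_i$ defines a subset of $Z_i\times I$.*
3. *$H_i$ is finite, and $X(C_i)\subseteq Z_i\times I$.*
4. *$X(S_i)$, $X(U_i)$ and $X(P_i)$ are subsets of $Z_i$.*

*Proof.* We use induction on the number of steps.

Reach does not apply to $B$ or $C_i$, since their queries miss their bodies by (2). It does not apply to other procedures, since all their paths contain calls. This preserves (1). Assumption 2 and item (2) preserve (3).

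For (4), let $z\notin Z_i$. By (3), the summary of $C_i$ holds at $(z,x)$ for every $x$. The over-approximated body of $S_i$ is then satisfiable at $z$, with any $x\in I\setminus H_i$. So is that of $U_i$, with $R=B$ and any $y\in(0,1/2)\setminus H_i$. Every interpolant for $S_i$ or $U_i$ is therefore true at $z$. The same follows for $P_i$, using its path $S_i(z)$.

For (2), recall that a child defines a nonempty subset of the projection. This settles the children of $M$, $P_i$ and $S_i$. To treat $U_i$, we follow a query for $P_i$ at a point $a$. Let $H$ be the value of $H_i$ when this query is created.

The model that created the query satisfied the summary of $P_i$. All earlier queries for $P_i$ were answered by Sum, so $a$ is a new point. By (3) and (4), $a$ is not excluded for $S_i$ or $U_i$, and $X(C_i)$ misses $\{a\}\times\mathbb Q$. By assumption 3, the first child is the query for $S_i$ at $a$.

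While this child is pending, only $C_i$ is queried. The summary of $B$ does not change, so every snapshot gives the same formula $\lambda$. It defines $\{a\}\times(I\setminus H)$. Each query for $C_i$ lies in this set, and its answer excludes nothing else. Sum applies to $S_i$ exactly when the whole set is excluded. At that time,
$$\text{for }x\in(0,1],\qquad (a,x)\notin X(C_i)\iff x\in H\cup\{1\}.\tag{$*$}$$

The next child is the query for $U_i$ at $a$. No query for $C_i$ is created while it is pending, so $(*)$ holds in every snapshot. The projections of the two kinds of path in $U_i$ are
$$\{x/2:x\in H\cup\{1\}\}\qquad\text{and}\qquad\{(x+1)/2:x\in H\}.$$
These are finite subsets of $I$. Since the MBP is convex, each child of $U_i$ is a point of $I$. ∎

**Main Proof.** Every child is answered by Sum and cannot be created again. A query for $S_i$ projects one fixed formula, so it has finitely many children. All other queries have finitely many children by the description above. Hence every run terminates.

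The two projections in $U_i$ lie in $(0,1/2]$ and $(1/2,1)$, respectively. Their union $N(H)$ therefore has $2|H|+1$ elements. By $(*)$, Sum applies to the query for $U_i$ only when
$$N(H)\subseteq H_i\qquad\text{and, if }i>1,\qquad N(H)\subseteq X(P_{i-1})\subseteq Z_{i-1}.$$
No query for $P_{i-1}$ is pending at that time, and $P_i$ cannot be answered before $U_i$. This proves (D3).

Condition (D1) follows from assumption 2. Condition (D2) holds because Sum applies to $M$ only when $1/4$, $1/2$ and $3/4$ all belong to $X(P_n)\subseteq Z_n$. Lemma 1 gives the lower bounds.

With exact projection, all queries below $M$ still lie in $I$ or $I^2$, so Reach never applies. Once a child is answered, its path is inconsistent with the parent query. Thus each query has at most one child per path. There are at most $3(1+2+\dots+2^{n-1})$ queries for the procedures $P_i$. Each accounts for at most six queries: itself, one each for $S_i$, $C_i$ and $U_i$, and two for $B$. Adding the initial query gives $18(2^n-1)+1$. ∎

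## Appendix C. Clausal Interpolants (Proof of Theorem 2)

Let $L_t=\{(u,w):w=tu\}$. The procedure $P_i$ is queried at bound $i$, and its callees at bound $i-1$. In the run we construct, every query below $M$ defines a line $L_t$ for a positive integer $t$. These lines miss the bodies of $B$ and $K_i$, so Reach never applies.

**Lemma 3 (Forced Facts).** *A clausal fact that answers the query $L_t$ for $B$ or $K_i$ excludes exactly $L_t$.*

*Proof.* The excluded set is convex and contains $L_t$. Suppose it also contains $(u,w)$ with $w\ne tu$. Then it contains the midpoint of $(u,w)$ and $(-u,-tu)$, which is $(0,(w-tu)/2)$. This point satisfies the body, so no interpolant can exclude it. ∎

We maintain the following invariant. The summary of $B$ excludes a finite union of lines $L_t$. Whenever no query for $P_i$ is pending, both $X(P_i)$ and $X(K_i)$ equal the union of the lines queried for $P_i$ so far.

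**Lemma 4 (New Lines).** *Let a query $L_a$ for $P_i$ be active, with $L_a$ not yet excluded for $K_i$. Let $t$ be a hole in the snapshot in use, and let $j\in\{0,1\}$. Suppose that $L_{2t+j}$ is not yet excluded for $R$. Then Query can create a child for $R$ that defines exactly $L_{2t+j}$.*

*Proof.* Use the step path for $R$ and $j$, and choose the model
$$\bar z=(1,a),\qquad w=(2t+j)u,\qquad x=tu+\eta,\qquad x'=-tu+\eta .$$
The literals of $\lambda$ compare $x$ and $x'$ with finitely many terms that do not contain $w$. These terms are affine functions of $u$. Choose $u\ne0$ so that inequivalent terms among them and $\pm tu$ have different values. Then choose $\eta>0$ sufficiently small.

The model satisfies the two constraints of the path, because $(w-ju)/2=tu$. It satisfies the current summaries of $K_i$ and $R$, because distinct lines $L_s$ meet only at the origin. For small $\eta$, it also satisfies the current summaries of $B(u,x)$ and $B(-u,x')$. So Query applies.

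No literal involves more than one of the groups $\bar z$, $x$ and $x'$, so we can eliminate the groups separately. Eliminating $\bar z$ turns its conjuncts into variable-free formulas that are true in the model.

Consider $x$. For small $\eta$, no equality on $x$ is true in the model, and no lower bound has a value in $(tu,tu+\eta)$. The snapshot of the summary of $B(u,x)$ is false at $x=tu$ and true just above it. As it is in negation normal form, one of its literals changes from false to true there. That literal must be $\ell<x$, where $\ell$ has value $tu$.

The greatest lower bound below $x$ thus has value $tu$. The tie with $(w-ju)/2$ is broken in favour of a term without $w$. By the choice of $u$, that term is equivalent to $tu$.

LRAProj therefore substitutes $tu+\epsilon$ for $x$. The summary of $B$ becomes valid, since it excludes only finitely many points on each vertical line. The constraint of the path becomes
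$$(w-ju)/2\le tu .$$
The same argument substitutes $-tu+\epsilon$ for $x'$ and leaves
$$(ju-w)/2\le-tu .$$
Together these two inequalities state that $w=(2t+j)u$. ∎

**Main Proof.** The procedure $M$ queries $P_n$ on $L_1$, $L_2$ and $L_3$ in turn. By induction on $i$, we describe how to answer a query for $P_i$ on a new line $L_a$. Let $H$ be the value of $H_i$ when the query is created, and let
$$N=\{1\}\cup\{2t,\,2t+1:t\in H\}.$$
This set has $2|H|+1$ elements. Every snapshot available to the query has all elements of $H$ as holes.

For each $R$ and each $s\in N$ such that $L_s$ is not yet excluded for $R$, create the child $L_s$ for $R$. Use the seed path for $s=1$, with $\bar z=(1,a)$ and $u=w=1$. Use Lemma 4 for the other slopes. Answer the child by Sum if $R=B$, and by induction if $R=P_{i-1}$.

Finally, use the stop path to query $K_i$ on $L_a$. By Lemma 3, the answer adds exactly $L_a$ to $X(K_i)$. Every path of $P_i$ calls $K_i(\bar z)$, so Sum now applies to $P_i$. Because of the stop path, any interpolant is true outside $X(K_i)$. It also excludes $L_a$, so the invariant is restored.

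At this point, $N\subseteq H_i$. If $i>1$, every line $L_s$ with $s\in N$ has been queried and answered for $P_{i-1}$. The run is therefore doubling, and Lemma 1 applies.

The algorithm of [7] always projects the current summaries. On $\mathcal B_1$, it can query $B$ on $L_1$ using the seed path. It can then apply Lemma 4 with $j=0$ and $t=1,2,4,\dots$ forever. ∎

## Appendix D. Complexity of Frozen (Proof of Theorem 3)

Throughout, $e$ denotes a sufficiently large constant that depends only on the fixed oracles and the number of variables. A program has at most $m$ paths and at most $m$ divisions. The next lemma covers both Frozen and SumFree.

**Lemma 5 (Reachability Facts and Children).** *With a polynomial MBP, the following hold.*

1. *The number of Reach steps and the total size of all reachability facts are at most some $r=m^{2^{O(d)}}$.*
2. *Between two Reach steps, a query never creates the same child twice.*

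*Proof.* We first show that every pending query $\langle P,\varphi,b\rangle$ is inconsistent with $\rho^b(P)$. This holds initially. In Frozen, a child implies a formula $\lambda$ that was inconsistent with the reachability facts of the callee when it was stored, and those facts have not changed since. In SumFree, the last conjunct of the projected formula ensures it. Reach preserves the property by removing the queries that would violate it.

The fact added by Reach is consistent with the active query. It therefore differs from all earlier facts for $\langle P,b\rangle$.

Fix a finite prefix of a run. Let $r_b$ be $m$ plus the total size of its reachability facts with bound at most $b$, so that $r_{-1}=m$. The map $\rho^{b-1}$ takes at most $r_{b-1}$ values during the prefix. Hence Reach at bound $b$ projects at most $m\,r_{b-1}$ different formulas, each of size polynomial in $r_{b-1}$. Their images have polynomial total size, so $r_b\le r_{b-1}^{\,e}$. This gives $r_d\le m^{e^{d+1}}$ and proves (1).

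For (2), suppose that a query creates the child $\psi$ and becomes active again without a Reach step. Then $\psi$ was answered by Sum, so the summary of the callee implies $\neg\psi$ from then on. Every later model for that callee satisfies both this summary and its own projection. That projection cannot be $\psi$. ∎

**The Ackermannian bound.** Start a clock at $m$ and advance it by one at each step. A step raises the total size of the program, facts, queries and stored formulas to at most a fixed power. Pushing only moves facts. So there is a fixed increasing elementary function $g$, with $g(t)\ge t+2$, that has the following property: the images of all formulas stored up to and including the step at time $t$ have at most $g(t)/2$ elements in total.

Define
$$E_0=g,\qquad E_{j+1}(t)=E_j^{\,g(t)}(t),$$
where the superscript denotes iteration. We claim that if a query with bound $b$ is active at time $t$, then by time $E_{2b}(t)$ either it has been removed or a Reach step has occurred.

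For $b=0$, the next step is Sum or Reach. Let $b>0$ and suppose that no Reach step occurs. By induction, a child created at time $t'$ is removed by time
$$E_{2b-2}(t'+1)\le E_{2b-2}^{\,2}(t').$$
Split the children into consecutive groups, starting a new group whenever the query stores a formula. There are at most $m+1$ groups. By Lemma 5(2), a group that starts at time $t'$ has at most $g(t')/2$ children. It therefore ends by time $E_{2b-1}(t')$. Including the final Sum step, the query is removed by time
$$E_{2b-1}^{\,m+2}(t)\le E_{2b}(t),$$
since $m+2\le t+2\le g(t)$. This proves the claim.

At most $d+1$ queries are pending at any time, and there are at most $r$ Reach steps. The run therefore ends by time $E_{2d}^{(d+1)(r+1)}(m)$.

To convert this bound to arrows, write $A_j(t)=2\uparrow^jt$. For $t\ge3$, the defining recursion gives
$$A_j^{\,s}(t)\le A_{j+1}(s+t),\qquad A_j(A_j(t))\le A_{j+1}(t+1)\le A_{j+2}(t).$$
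Also $g(t)+t\le A_{O(1)}(t)$. So each passage from $E_j$ to $E_{j+1}$ costs $O(1)$ arrows. Finally, $(d+1)(r+1)+m\le A_{O(d)}(m)$, and the whole run takes at most $A_{O(d)}(m)$ steps.

**The tower bound.** Fix a finite prefix of a run without pushing. Let $s_b$ be $m+r$ plus the total size, with multiplicity, of all its queries with bound at least $b$. Then $s_d\le m^{2^{O(d)}}$.

Queries with bound $b$ store at most $s_b\,m\,(r+1)\le s_b^3$ formulas. List these formulas as $\lambda_1,\lambda_2,\dots$ in order of storage. Let $w_j$ be $s_b$ plus the total size of the images of $\lambda_1,\dots,\lambda_j$.

When $\lambda_{j+1}$ is stored, every earlier query with bound $b-1$ has come from one of these images. By Lemma 5(2), each stored formula has produced each element of its image at most once. Without pushing, all summary facts visible at bound $b-1$ come from queries with bound at least $b-1$. By locality, their total size is polynomial in $w_j$.

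Hence $|\lambda_{j+1}|$ is polynomial in $w_j$, and $w_{j+1}\le w_j^{\,e}$. It follows that
$$s_{b-1}\le s_b^{\,e^{s_b^3}}\le\exp_{O(1)}(s_b).$$
Thus $s_0\le\exp_{O(d)}(m)$. Every step creates or removes a query, so the prefix has at most $2s_0$ steps. ∎

## Appendix E. Complexity of SumFree (Proof of Theorem 4)

**Upper bound.** SumFree leaves Sum and Reach unchanged, so its facts are sound as in [7, Theorem 1]. The premises of Query are also unchanged, so some rule applies whenever a query is pending. It remains to count steps.

The formula projected by Query depends only on the active query, the division and the reachability facts. Let $q_b$ bound the size of each query with bound $b$ and, for $b<d$, the size of the image it comes from. We can take $q_d=O(m)$ and
$$q_{b-1}=(m+r+q_b)^e .$$
All these numbers are at most some $q=m^{2^{O(d)}}$.

Between two Reach steps, a query projects one fixed formula per division. By Lemma 5, it has at most $(r+1)\,m\,q$ children during its lifetime. The queries form a tree of depth at most $d$, so there are $m^{2^{O(d)}}$ of them. The number of steps is at most twice that.

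**Lower bound.** Take the property $\bot$ and the program
$$
\begin{aligned}
T_0(x,y)&:=(0\le 2x\le1\land y=2x)\lor(1\le2x\le2\land y=2-2x),\\
T_{i+1}(x,y)&:=T_i(x,v)\land T_i(v,y),\\
M&:=T_n(x,0)\land T_n(x,1).
\end{aligned}
$$
The procedure $T_n$ computes the tent map iterated $2^n$ times. This is a function, so the program is safe. With $N=2^{2^n}$, it sends $j/N$ to $0$ for even $j$ and to $1$ for odd $j$.

In a terminating run, Sum answers the query for $M$. At that time, for every $x$, the summary of $T_n$ excludes $(x,0)$ or $(x,1)$. By soundness, it cannot exclude $(j/N,0)$ for even $j$. It therefore excludes $(j/N,1)$ for every even $j$ in $[0,N]$.

Between any two of these points lies a point $(j'/N,1)$ with $j'$ odd, which no sound fact excludes. A clausal fact thus excludes at most one of them. So there are at least $N/2=2^{2^n-1}$ summary facts, and each requires its own Sum step. ∎
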